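# THE SIZE OF THE CONSTANT IN EXTENDED BAUM TRANSFORMATIONS FOR RANDOM TRAINING DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Extended Baum (EB) transformations of Gaussian parameters increase a discriminative objective when their constant is large enough. In practice the constant of each Gaussian is only $E$ times its denominator occupancy, with $E$ equal to 1 or 2. We prove growth theorems for constants of this size. They concern Gaussian mixtures and hidden Markov models with fixed weights and transition probabilities, trained on independent utterances.

For every $E>1$, with high probability, the EB auxiliary function is a global lower bound once a correction is added to this rule. At the true model the correction is $O(pL)$ up to logarithms, where $p$ is the number of parameters of one Gaussian and $L$ is the utterance length. For any other model, including one fitted to the same data, there are further terms for its misfit and its distance from a fixed reference model. No separation, mixing or identifiability is assumed. Examples show that the occupancy, $pL$ and misfit terms are all needed.

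For maximum mutual information training with enough data and a start near an almost correct model, the uncorrected rule gives growth over many iterations when $E>1/2$. With a small prior term it gives growth at every iteration and converges. For $E<1/2$ it can fail at the first step.

## 1. INTRODUCTION

### 1.1. Transformations

A model $\theta$ consists of $K$ Gaussians $\theta_j=(\mu_j,\Sigma_j)$ on $\mathbb R^n$. For training frames $y_i$ put $z_{ij}=N(y_i;\theta_j)$. Given an objective $F(z)$, put $c_{ij}=z_{ij}\,\partial F/\partial z_{ij}$ and $c_j=\sum_i c_{ij}$. The EB transformation with constants $C_j$ is

$$
\hat\mu_j=\frac{\sum_i c_{ij}y_i+C_j\mu_j}{c_j+C_j},\qquad
\hat\Sigma_j=\frac{\sum_i c_{ij}y_iy_i^T+C_j(\Sigma_j+\mu_j\mu_j^T)}{c_j+C_j}-\hat\mu_j\hat\mu_j^T. \tag{1}
$$

Either all covariances are full and $p=n(n+3)/2$, or all are diagonal and $p=2n$. In the second case only the diagonal of $\hat\Sigma_j$ is kept.

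### 1.2. Objective functions

The frames form $U$ utterances $Y_1,\dots,Y_U$ of fixed lengths at most $L$. A path $\sigma$ assigns a Gaussian $\sigma_i$ to each frame of an utterance. Utterance $u$ has a fixed probability distribution $\pi_u$ on paths, and its likelihood is

$$
f_{u,\theta}(Y_u)=\sum_\sigma\pi_u(\sigma)N_\theta(Y_u|\sigma),\qquad N_\theta(Y_u|\sigma)=\prod_{i\in u}N(y_i;\theta_{\sigma_i}). \tag{2}
$$

This covers mixtures ($L=1$) and hidden Markov models with any topology and language model. We write $P_u^\theta$ for the posterior distribution of the path and $\langle\cdot\rangle_u$ for averages under it. If $n_j(\sigma)$ counts the visits of $\sigma$ to Gaussian $j$, the denominator occupancy is $\gamma_j(\theta)=\sum_u\langle n_j\rangle_u$.

We consider all objectives

$$
F=\Phi(\log z)-\sum_u\log f_{u,\theta}(Y_u), \tag{3}
$$

where $\Phi$ is convex, differentiable and nondecreasing in the variables $\log z_{ij}$. The logarithm of any nonzero polynomial in $z$ with nonnegative coefficients is such a $\Phi$. In particular, (3) includes maximum mutual information (MMI).

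### 1.3. Earlier work and results

EB transformations were introduced for discrete probabilities in [6] and carried over to Gaussians in [14]. Kanevsky [11] proved that (1) increases a general smooth function when the constant is sufficiently large. The auxiliary function of [7] was validated for large constants in [3]. The reverse Jensen inequality [10], applied to EB in [2], gives explicit constants for every sample. They charge each frame for the squared Fisher norm of its sufficient statistic, which is typically of order $p$. Other algorithms with guaranteed growth are given in [8, 16].

Practice follows the much smaller rule $C_j=E\gamma_j$ of Woodland and Povey [20], increased if needed to keep the variances positive. Its usual justification is a "weak-sense" auxiliary function, which only matches the gradient [15]. Wegmann [19] observed steady growth for $E=1$ and failures of growth for $E=0.5$. The choice $E=1$ linearizes the denominator, as the TM algorithm does [5]; the local rate of that algorithm is studied in [18]. We know of no earlier finite-sample growth theorem for constants of this size.

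We prove three results.

* **Theorem 1.** For independent utterances from any densities and any $E>1$, with high probability, the constants $C_j=E\gamma_j+\tau(\theta)$ make the auxiliary function a global lower bound. This holds for all models and all objectives (3) at once. At the true model, $\tau$ is $pL$ times a squared logarithm and a constant depending on $E$.
* **Theorem 2.** For MMI with enough data and a start near an almost correct model, no correction is needed for many iterations, and $E>1/2$ suffices.
* **Theorem 3.** The thresholds $1$ and $1/2$ cannot be lowered, and the $pL$ and misfit terms in $\tau$ cannot be removed.

The idea behind Theorem 1 is that, if the constant is too small, then splitting some Gaussians raises the likelihood by more than any fitted model can. Splitting is a classical test for mixtures [12]. We limit the possible gain by Shtarkov's integral [17] and a weighted union bound as in [4].

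We do not treat acoustic scaling, data-dependent lattices or updates of $\pi_u$, and we do not optimize numerical constants. For a badly fitting model the correction is large, as Theorem 3 shows it sometimes must be.

Throughout, $A$ and $O(\cdot)$ denote absolute constants that may change from line to line. Subscripts on $A$ show any further dependence. $\mathrm{KL}$ is the Kullback–Leibler divergence.

## 2. LINEARIZATION

The first lemma reduces growth for all objectives (3) to one inequality for the denominator.

**Lemma 1** *Suppose that $C_j>\gamma_j(\theta)$ and that for all $\theta'$*

$$
\sum_u \mathrm{KL}(P_u^\theta,P_u^{\theta'})\le\sum_jC_j\,\mathrm{KL}(\theta_j,\theta_j'). \tag{4}
$$

*Then every objective (3) satisfies, for all $\theta'$,*

$$
F(\theta')-F(\theta)\ge Q(\theta'):=\sum_{ij}c_{ij}\log\frac{z'_{ij}}{z_{ij}}-\sum_jC_j\,\mathrm{KL}(\theta_j,\theta'_j). \tag{5}
$$

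*If all $\hat\Sigma_j$ are positive definite, then*

$$
F(\hat\theta)-F(\theta)\ge\sum_j(C_j+c_j)\,\mathrm{KL}(\hat\theta_j,\theta_j), \tag{6}
$$

*which is positive unless $\hat\theta=\theta$. Positive definiteness is automatic if $F$ is bounded above, as it is for MMI.*

**Proof** We have $\log(f_{u,\theta'}/f_{u,\theta})=\langle\log(N_{\theta'}/N_\theta)\rangle_u+\mathrm{KL}(P_u^\theta,P_u^{\theta'})$. Together with (4) and the tangent inequality for $\Phi$, this gives (5). Since $\Phi$ is nondecreasing, $C_j+c_j\ge C_j-\gamma_j>0$. Up to a constant, the $j$-th part of $Q$ is

$$
-\tfrac12(C_j+c_j)\left[\log\det\Sigma_j'+\operatorname{tr}\Sigma_j'^{-1}\big(\hat\Sigma_j+(\hat\mu_j-\mu_j')(\hat\mu_j-\mu_j')^T\big)\right].
$$

Taking $\theta'=\hat\theta$ gives (6). If $\hat\Sigma_j$ has an eigenvalue $\le0$, take $\mu_j'=\hat\mu_j$ and shrink $\Sigma_j'$ along its eigenvector. Then $Q$, and hence $F$, tends to $+\infty$. Q.E.D.

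We use natural coordinates centered at a given Gaussian $(\mu,\Sigma)$. Put $x=\Sigma^{-1/2}(y-\mu)$. For $w=(g,W)$ with $W$ symmetric (diagonal in the diagonal case), define

$$
w\cdot\psi(y)=g\cdot x+\tfrac12(x^TWx-\operatorname{tr}W),\qquad |w|^2=|g|^2+\tfrac12\operatorname{tr}W^2.
$$

Then $\psi(y)\in\mathbb R^p$ has mean zero and identity covariance under $N(\mu,\Sigma)$. Every Gaussian of the family has density $N(y;\mu,\Sigma)e^{w\cdot\psi(y)-a(w)}$, where $W\prec I$ and

$$
a(w)=\mathrm{KL}(0,w)=\tfrac12\left[g^T(I-W)^{-1}g-\log\det(I-W)-\operatorname{tr}W\right].
$$

**Lemma 2**

(a) *For $|w|\le1/4$, we have $\nabla^2a(w)=I+O(|w|)$ in operator norm, and $a(w)=\frac12|w|^2(1+O(|w|))$.*

(b) *For all $w$ in the domain, $|w|^2\le A\,a(w)(1+a(w))$.*

(c) *For any Gaussian $w^*$, $\ \mathrm{KL}(w^*,w)\le A\left[(1+a(w))\,\mathrm{KL}(w^*,0)+a(w)\right]$.*

**Proof** (a) Under $w$, the vector $x$ has covariance $\Omega=(I-W)^{-1}=I+O(|w|)$ and mean $m=\Omega g$. The Hessian in the direction $w'=(g',W')$ is the variance of $w'\cdot\psi$, which equals

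$$
(g'+W'm)^T\Omega(g'+W'm)+\tfrac12\operatorname{tr}\big[(W'\Omega)^2\big]=(1+O(|w|))|w'|^2.
$$

Also $a(0)=0$ and $\nabla a(0)=0$.

(b) Apply $-\log(1-s)-s\ge s^2/(2+2|s|)$ to the eigenvalues of $W$. This gives

$$
a(w)\ge |w|^2/(2+2\sqrt2\,|w|), \tag{7}
$$

which implies the claim.

(c) Put $d=\mathrm{KL}(w^*,0)$, and let $\bar\psi$ be the mean of $\psi$ under $w^*$. Then $\mathrm{KL}(w^*,w)=d+a(w)-w\cdot\bar\psi$. For $t=1/(1+4|w|)$, the inequality $\mathrm{KL}(w^*,-tw)\ge0$ and (a) give $-w\cdot\bar\psi\le d/t+At|w|^2$. Now use (b) and (7). Q.E.D.

## 3. LIKELIHOOD BOUNDS FOR GAUSSIAN DENSITIES

Let the utterances be independent, with arbitrary densities $q_u$. Fix $\delta\in(0,1)$ and a nonrandom reference model $\theta^*$, which need not fit the data. Put $\Lambda=\log(4pKUL/\delta)$ and $\lambda_*=5\sqrt p$.

The *misfit* of a model $\theta$ is

$$
M(\theta)=\Big(\sum_u\xi_u\Big)_++\sum_u(\xi_u)_+^2,\qquad \xi_u=\xi_u(\theta)=\log\frac{q_u(Y_u)}{f_{u,\theta}(Y_u)}.
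$$

Its distance from the reference is measured by

$$
D(\theta)=\sum_j\mathrm{KL}(\theta_j^*,\theta_j),\qquad d(\theta)=\max_j\mathrm{KL}(\theta_j^*,\theta_j),\qquad R(\theta)=pL\,D(\theta)(1+d(\theta)).
$$

We first bound a penalized Shtarkov integral. Integrals of this kind are evaluated in [13].

**Lemma 3** *For a single Gaussian and $\lambda\ge\lambda_*$,*

$$
\int\sup_\theta\Big[e^{-\lambda\mathrm{KL}(\theta^*,\theta)}\prod_{i=1}^mN(y_i;\theta)\Big]dy_1\cdots dy_m\le e^{2pm/\lambda}.
$$

**Proof** It suffices to treat full covariances with $\lambda\ge2n+4$, since the diagonal case is a product of one-dimensional cases. We may take $\theta^*=(0,I)$.

The supremum is attained at the transformation (1) of $\theta^*$ with $c_i=1$ and $C=\lambda$. Call it $(\mu_m,\Sigma_m)$. The value of the supremum is $G_m=(2\pi e)^{-nm/2}(\det\Sigma_m)^{-l/2}$, where $l=\lambda+m$. With $x=\Sigma_m^{-1/2}(y_{m+1}-\mu_m)$,

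$$
\det\Sigma_{m+1}=\Big(\frac l{l+1}\Big)^n\Big(1+\frac{|x|^2}{l+1}\Big)\det\Sigma_m.
$$

Put $r=(l+1)/2$. Integrating over $y_{m+1}$ and using $(\log\Gamma)'(s)\ge\log(s-1)$, we get

$$
\frac{\int G_{m+1}\,dy_{m+1}}{G_m}=e^{-n/2}\Big(1+\frac1l\Big)^{nr}\frac{r^{n/2}\,\Gamma(r-n/2)}{\Gamma(r)}
\le e^{n/(2l)}\Big(1-\frac{n+2}{l+1}\Big)^{-n/2}\le e^{n(n+3)/\lambda}.
$$

Since $G_0=1$, the lemma follows by induction. Q.E.D.

For $\lambda>0$ put

$$
\beta(\lambda,\theta)=2pL/\lambda+L(\lambda_*-\lambda)_+\,d(\theta)\le 25\,pL(1+d(\theta))/\lambda.
$$

A *test* consists of nonrandom numbers $\lambda,\lambda'>0$ and, for each $u$, nonrandom weights $\alpha_u,\omega_u(\sigma),\omega'_u(\sigma)\ge0$ with total sum at most 1. For two models $\theta,\vartheta$, its score is

$$
\Psi=\sum_u\log\Big(\alpha_u+\sum_\sigma\frac{e^{-\beta(\lambda,\theta)}\omega_u(\sigma)N_\theta(Y_u|\sigma)+e^{-\beta(\lambda',\vartheta)}\omega_u'(\sigma)N_\vartheta(Y_u|\sigma)}{q_u(Y_u)}\Big)-\lambda D(\theta)-\lambda'D(\vartheta).
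$$

**Lemma 4** *Every test satisfies $\mathbb E\exp\sup_{\theta,\vartheta}\Psi\le1$.*

**Proof** Expand the product over $u$ in $e^\Psi$, and take the supremum of each term separately. A term assigns to each utterance either $\alpha_u$, or a path in one of the two models. Taking the expectation cancels the factors $1/q_u$ and leaves at most a Lebesgue integral.

Suppose that a Gaussian $\theta_j$ receives $m\ge1$ frames in this term. Distribute the factors $e^{-\beta}$ over the frames. Together with $e^{-\lambda D}$, they give this Gaussian a factor of at most

$$
\exp\big(-2pm/\lambda-\max(\lambda,\lambda_*)\,\mathrm{KL}(\theta_j^*,\theta_j)\big).
$$

The same holds for $\vartheta$, and unused Gaussians contribute at most 1. The resulting supremum and integral factor over the Gaussians. Each factor is at most 1 by Lemma 3. The weights of all the terms sum to at most 1. Q.E.D.

For a vector $\nu\in\{0,\dots,2L\}^K$ with $s\ge1$ nonzero entries, define the class of paths

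$$
P(\nu)=\Big\{\sigma:\ \sum_i\nu_{\sigma_i}\ge L>\sum_i\lfloor\nu_{\sigma_i}/2\rfloor\Big\}.
$$

Let $h(r)=r$ for $0\le r\le1$ and $h(r)=1+\log r$ for $r\ge1$. This function is concave and subadditive, and $1+\log r\le h(r)\le r$. Put

$$
G(\theta)=M(\theta)+\sqrt{UR(\theta)}+R(\theta).
$$

**Lemma 5** *Fix $0<\zeta\le1/4$. With probability at least $1-\delta$, the following holds for all models $\theta,\vartheta$ and all classes $P=P(\nu)$. Using the posteriors of $\theta$, put*

$$
b_u=\langle1_P\rangle_u,\qquad b=\sum_ub_u,\qquad r_u=\langle1_PN_\vartheta/N_\theta\rangle_u.
$$

*Then*

$$
\sum_uh(\zeta r_u)/\zeta\le(1+A\zeta)b+A_\zeta\big[G(\theta)+pL\,D(\vartheta)+\Lambda s\big], \tag{8}
$$

$$
\sum_u\log_+^2(\zeta r_u)\le A\zeta b+A\big[G(\theta)+\Lambda R(\vartheta)+\Lambda^2s\big]. \tag{9}
$$

**Proof**

**Step 1: Penalties.** Let $\mathcal L$ consist of the $O(\Lambda)$ numbers $2^i\lambda_*$, $i\in\mathbb Z$, that lie in $[1/(2K),10pUL]$. For $1\le m\le U$,

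$$
\min_{\lambda\in\mathcal L}\big[\lambda D(\theta)+m\beta(\lambda,\theta)\big]\le A\big(1+\sqrt{mR(\theta)}\big). \tag{10}
$$

Indeed, the balancing value $(mpL(1+d)/D)^{1/2}$ is at least $K^{-1/2}$, because $D\le Kd$. If it is at most $5pUL$, some element of $\mathcal L$ is within a factor 2 of it. Otherwise $d\le D<(1+d)/(25pUL)$, and the largest element of $\mathcal L$ gives $O(1)$.

**Step 2: Tests.** Put $\Pi=\sum_u\pi_u(P)$. Let $I$ range over the sets of $m\ge1$ utterances. We use four kinds of test, and give each test a mass. Unlisted weights are zero, and an unused model is set to $\theta^*$.

1. *Split $P$.* Take $\omega_u=\pi_u(1-\zeta^21_P)$, $\omega'_u=\zeta^2\pi_u1_P$, $\lambda\in\mathcal L$ and $\lambda'=5pL/\zeta$. The mass is $(2KL)^{-s}$.
2. *Reduce $P$.* Take $\omega_u=\pi_u(1-\frac121_P)/(1-\frac12\pi_u(P))$ and $\lambda\in\mathcal L$. The mass is $(2KL)^{-s}$.
3. *Select $I$.* Take $\omega'_u=\pi_u$ on $I$, $\alpha_u=1$ off $I$, and $\lambda'\in\mathcal L$. The mass is $U^{-m}$.
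4. *Select $I$ and $P$.* If $\pi_u(P)>0$ on $I$, proceed as in 3 with $\omega_u'=\pi_u1_P/\pi_u(P)$. The mass is $(2KL)^{-s}\,m!\prod_{u\in I}(\pi_u(P)/\Pi)$.

Since $\sum_\nu(2KL)^{-s}\le(1+1/K)^K$, the total mass is $O(U\Lambda)$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta$ every one of these tests satisfies

$$
\sup\Psi\le A\Lambda-\log(\text{mass}).
$$

We work on this event.

**Step 3: Proof of (8).** In the first test $\beta(\lambda',\vartheta)\le\zeta$. Using (10), we get

$$
\sum_u\log\big(1-\zeta^2b_u+e^{-\zeta}\zeta^2r_u\big)\le A\big[G(\theta)+\Lambda s\big]+\lambda'D(\vartheta).
$$

Each summand is at least

$$
\log(1-\zeta^2b_u)+e^{-\zeta}\log(1+\zeta^2r_u)\ge-\frac{\zeta^2b_u}{1-\zeta^2}+\frac{e^{-\zeta}\zeta\,h(\zeta r_u)}{1+\zeta}.
$$

Here $\log(1+\zeta x)\ge\zeta h(x)/(1+\zeta)$ follows by comparing derivatives. Division by $\zeta^2$ gives (8).

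**Step 4: Proof of (9).** We have $\log(1-b_u/2)\ge-b_u$ and $-\log(1-x/2)\ge x/2$. So the second test gives

$$
\Pi\le2b+A[G(\theta)+\Lambda s]. \tag{11}
$$

Order the finite numbers among $x_u=\log r_u-\xi_u$ as $x_{(1)}\ge x_{(2)}\ge\cdots$. Apply the third and fourth tests to the set $I$ of the $m$ largest. By (10) and $m!\ge(m/e)^m$,

$$
x_{(m)}\le A\sqrt{R(\vartheta)/m}+\min\big\{A\Lambda,\ \log(e\Pi/m)+A\Lambda s/m\big\}.
$$

Therefore

$$
(x_{(m)}+\log\zeta)_+\le\log_+(e\zeta\Pi/m)+A\sqrt{R(\vartheta)/m}+A\Lambda\min(1,s/m).
$$

Since $\sum_m\log_+^2(Z/m)\le\int_0^Z\log^2(Z/x)\,dx=2Z$, the squares of the left sides sum to at most $A[\zeta\Pi+\Lambda R(\vartheta)+\Lambda^2s]$. Finally, use (11) and $\log_+(\zeta r_u)\le(x_u+\log\zeta)_++(\xi_u)_+$. Q.E.D.

## 4. EB FOR GAUSSIAN MIXTURES AND HIDDEN MARKOV MODELS

**Theorem 1** *Let the utterances be independent with arbitrary densities, let $\theta^*$ be nonrandom, and let $E>1$. With probability at least $1-\delta$, inequality (4) holds for all pairs of models $\theta,\theta'$ whenever*

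$$
C_j\ge E\gamma_j(\theta)+\tau(\theta),\qquad
\tau(\theta)=A_E\,L\Big[\Lambda^2\big(p+R(\theta)\big)+\sqrt{UR(\theta)}+M(\theta)\Big]. \tag{12}
$$

*On this event the conclusions of Lemma 1 hold at every model, for every objective (3). In particular, (1) is a growth transformation for every such objective that is bounded above. If the data come from $\theta^*$, then $\tau(\theta^*)=A_E\,pL\Lambda^2$.*

For data drawn from $\theta$ and a fixed $\theta'$, the chain rule for divergence gives (4) in expectation with $C_j=\gamma_j$. The theorem gives it on the sample, for all $\theta'$ at once. At the true model the price is the number of parameters that one utterance can use. The number of Gaussians enters only through $\Lambda$.

**Proof** Let $\eta>0$ be small in terms of $E$. Work on the event of Lemma 5 with $\zeta=\eta^6$, and fix $\theta,\theta'$.

**Step 1: Classes of paths.** Let $w_j$ be the coordinate of $\theta_j'$ centered at $\theta_j$. Put $k_j=a(w_j)=\mathrm{KL}(\theta_j,\theta_j')$ and $k=\sum_jk_j$. For a path define

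$$
X=\sum_iw_{\sigma_i}\cdot\psi_{\sigma_i}(y_i),\qquad V=\sum_ik_{\sigma_i},\qquad\Delta=X-V=\log\frac{N_{\theta'}}{N_\theta}.
$$

For $\kappa\in2^{\mathbb Z}$ let $B_\kappa=\{\sigma:\sum_i\lfloor Lk_{\sigma_i}/\kappa\rfloor\ge L\}$. Then $B_{2\kappa}\subset B_\kappa$. Also $V\ge\kappa$ on $B_\kappa$, and $V<2\kappa$ off it. So the sets $P_\kappa=B_\kappa\setminus B_{2\kappa}$ partition $\{V>0\}$, and

$$
\kappa\le V<4\kappa\quad\text{on }P_\kappa.
$$

Moreover, $P_\kappa=P(\nu)$ for $\nu_j=\min(\lfloor Lk_j/\kappa\rfloor,2L)$. This vector has $s_\kappa=\#\{j:Lk_j\ge\kappa\}$ nonzero entries.

By the properties of $h$,

$$
\mathrm{KL}(P_u^\theta,P_u^{\theta'})=\log\langle e^\Delta\rangle_u-\langle\Delta\rangle_u\le\sum_\kappa J_u(P_\kappa),
$$

where

$$
J_u(P)=h(\langle e^\Delta1_P\rangle_u)-\langle(1+\Delta)1_P\rangle_u.
$$

Paths with $V=0$ have $\Delta=0$ and contribute nothing.

Fix a nonempty class $P=P_\kappa$. Put $v_u=\langle V1_P\rangle_u$ and $v=\sum_uv_u$, so that $v\ge\kappa b$. Put $k^{(\kappa)}=\sum_{k_j<4\kappa}k_j$. We will show that

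$$
\sum_uJ_u(P)\le(1+A\eta)v+A_\eta\mathcal E_\kappa, \tag{13}
$$

where

$$
\mathcal E_\kappa=\kappa\big[G(\theta)+\Lambda R(\theta)+\Lambda^2s_\kappa\big]+\Lambda pL(1+d(\theta))\,k^{(\kappa)}.
$$

Let $\vartheta(t)$ be the model with coordinates $tw_j$ when $k_j<4\kappa$, and $0$ otherwise. Paths in $P$ visit only Gaussians of the first kind. Write $r_u(t)$ for the quantity $r_u$ of Lemma 5 with $\vartheta=\vartheta(t)$.

**Step 2: Small changes, $\kappa\le\eta^4$.** Put $t=\eta/\sqrt\kappa\ge1/\eta$. By Lemma 2, $a(\pm tw_j)\le(1+A\eta)t^2k_j$ whenever $k_j<4\kappa$. Thus on $P$,

$$
N_{\vartheta(\pm t)}/N_\theta\ge e^{\pm tX-x},\qquad x:=(1+A\eta)t^2V\le5\eta^2. \tag{14}
$$

Let $\phi(s)=e^s-1-s$ and $Z=|X|1_P$. On $P$ we have $\phi(\Delta)\le\phi(Z)$ if $\Delta\ge0$. If $\Delta<0$, then $\phi(\Delta)\le\Delta^2/2\le(1+\eta)Z^2/2+V^2/\eta$. Since $h(r)\le r$ and $V\le4\eta^4$, it follows that

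$$
J_u(P)\le(1+\eta)\langle\phi(Z)\rangle_u+\eta v_u. \tag{15}
$$

For $s\ge0$ we have $e^s\le2^{1/t}\cosh ts$. Integrating twice gives $t^2\phi(Z)\le2^{1/t}(\cosh tZ-1)$. By (14), on $P$,

$$
e^{-x}(\cosh tZ-1)\le\frac{N_{\vartheta(t)}+N_{\vartheta(-t)}}{2N_\theta}-1+x.
$$

Consequently, if both numbers $r_u(\pm t)$ are at most $1/\zeta$, then

$$
J_u(P)\le\frac{1+A\eta}{t^2}\Big[\sum_\pm\frac{h(\zeta r_u(\pm t))}{2\zeta}-b_u+\langle x1_P\rangle_u\Big]+\frac A{t^2}\sum_\pm\log_+^2(\zeta r_u(\pm t))+\eta v_u. \tag{16}
$$

We check that (16) also holds when $r=\max_\pm r_u(\pm t)>1/\zeta$. By (14), $\langle e^{tZ}\rangle_u\le1+3r\le r^2$. Put $l=2t^{-1}\log r$.

* If $l\le1$, then $\langle\phi(Z)\rangle_u\le l^2\langle e^{Z/l}\rangle_u\le e\,l^2$ by Jensen's inequality, and (15) applies.
* If $l>1$, then $\langle e^Z\rangle_u\le e^l$ and $\langle Z\rangle_u\le l$. Hence $J_u(P)\le h(e^l)+l+1\le4l^2$.

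In both cases,

$$
J_u(P)\le At^{-2}\big[\log^2(1/\zeta)+\log^2(\zeta r)\big]+\eta v_u.
$$

The square bracket in (16) is now at least $1/(2\zeta)-1$, which exceeds $A\log^2(1/\zeta)$ for small $\eta$. This proves (16) for every $u$.

Lemma 2(c) gives

$$
pL\,D(\vartheta(\pm t))\le R(\vartheta(\pm t))\le A\big[R(\theta)+pL(1+d(\theta))\,t^2k^{(\kappa)}\big].
$$

Sum (16) over $u$ and apply (8) and (9). Since $t^{-2}=\kappa/\eta^2$ and $t^{-2}\zeta b\le\eta v$, we obtain (13).

**Step 3: Large changes, $\kappa>\eta^4$.** Write

$$
J_u(P)=v_u+\big[h(r_u(1))-b_u\big]-\langle X1_P\rangle_u.
$$

By concavity, $h(r)\le h(\zeta r)/\zeta$. By Lemma 2(c), $D(\vartheta(1))\le A[(1+\kappa)D(\theta)+k^{(\kappa)}]$. So (8) bounds the sum of the middle terms by $A\eta v+A_\eta\mathcal E_\kappa$.

For the last terms put $t=\eta/(1+\kappa)$. If $k_j<4\kappa$, Lemma 2 gives $|w_j|^2\le A(1+\kappa)k_j$, and then $t|w_j|\le A\eta$ and $a(-tw_j)\le A\eta tk_j\le1$. Hence

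$$
-tX\le\log(N_{\vartheta(-t)}/N_\theta)+A\eta tV\quad\text{on }P.
$$

Jensen's inequality and the elementary bound $b_u\log(r/b_u)\le h(r)-b_u$, valid for $b_u\le1$, give

$$
-\langle X1_P\rangle_u\le t^{-1}\big[h(r_u(-t))-b_u\big]+A\eta v_u.
$$

Here $t^{-1}\le2\kappa/\eta^5$ and $D(\vartheta(-t))\le A[D(\theta)+tk^{(\kappa)}]$. By (8), the sum over $u$ is again at most $A\eta v+A_\eta\mathcal E_\kappa$. This proves (13).

**Step 4: Summation.** The values $v$ of the classes sum to $\sum_j\gamma_jk_j$. Nonempty classes have $\kappa\le Lk$. Summing over them,

$$
\sum\kappa\le2Lk,\qquad\sum\kappa s_\kappa\le2Lk,\qquad\sum k^{(\kappa)}\le\sum\min(k,4K\kappa)\le A\Lambda k.
$$

Since $pL\,d(\theta)\le R(\theta)$, the terms $A_\eta\mathcal E_\kappa$ sum to at most $\tau(\theta)k$. It remains to choose $\eta$ with $1+A\eta\le E$. Q.E.D.

## 5. EB FOR MMI TRAINING

We now iterate the uncorrected rule on one training set. Let the pairs $(l_u,Y_u)$ of a transcript and an utterance of length $L$ be independent, with common density $q$. For a fixed joint prior $\pi$, the model and the objective are

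$$
f_\theta(l,Y)=\sum_\sigma\pi(l,\sigma)N_\theta(Y|\sigma),\qquad F(\theta)=\sum_u\log f_\theta(l_u|Y_u).
$$

Put $\chi^2=\int q^2/f_{\theta^*}-1$. Let $\bar\gamma_j=U\,\mathbb E_\pi n_j$, and assume $\bar\gamma=\min_j\bar\gamma_j>0$. Put $\bar K=UL/\bar\gamma\ge K$. Equality holds when all Gaussians are used equally often.

Given an initial model $\theta^0$ and $0\le\alpha\le1$, the *smoothed* transformation adds to the statistics in (1) a weight $\alpha\bar\gamma_j$ of frames with the mean and covariance of $\theta_j^0$. This is a fixed-prior form of I-smoothing [15]. Its objective is

$$
F_\alpha(\theta)=F(\theta)-\alpha\sum_j\bar\gamma_j\,\mathrm{KL}(\theta_j^0,\theta_j).
$$

**Theorem 2** *For every $E>1/2$ there is a constant $A_E^*$ with the following property. Suppose that a number $B$ satisfies*

$$
B\ge\frac{\bar Kp\Lambda^2+U\chi^2}{\delta},\qquad t_*:=\frac{\bar\gamma}{A_E^*LB}\ge1.
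$$

*At each iteration use $C_j=E\gamma_j$, computed at the current model. With probability at least $1-\delta$, the following holds for every $\theta^0$ with $\sum_j\bar\gamma_j\mathrm{KL}(\theta_j^*,\theta_j^0)\le B$.*

(a) *The first $\lfloor t_*\rfloor$ iterations of (1) are well defined. Each increases $F$ unless it leaves the model fixed.*

(b) *If $1/t_*\le\alpha\le1$, all smoothed iterations are well defined. Each increases $F_\alpha$ unless it leaves the model fixed, and the models converge to a critical point of $F_\alpha$.*

For a fixed correct model, $t_*$ can be taken of order $U/\log^2U$, and any $\sqrt U$-consistent initial estimate qualifies with probability tending to 1. For a slightly incorrect model and large $U$, it can be taken of order $\delta/(\bar K\chi^2)$, whatever the dimension.

**Proof** Use coordinates $w$ centered at $\theta^*$. Put $\|w\|^2=\sum_j\bar\gamma_j|w_j|^2$, with dual norm $\|\cdot\|_*$. Choose $\epsilon$ small in terms of $E$, then $\epsilon'$ small in terms of $\epsilon$, and then $A_E^*$ large. Put

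$$
\rho=\epsilon'\bar\gamma/L,\qquad\mathcal B=\{\|w\|^2\le\rho\}.
$$

The ratio $\rho/(t_*B)=\epsilon'A_E^*$ is as large as we wish. Also $\rho\le U$ and $\chi^2\le1$.

Theorem 1 applies to the denominator. Conditionally on the transcripts, it also applies to the numerator, with priors $\pi(\cdot|l_u)$ and densities $q(\cdot|l_u)$. We carry out Steps 1 and 2 for both families. We use a bounded number of events, each with failure probability a small fixed fraction of $\delta$.

**Step 1: The reference model.** Write $\log(N_\theta/N_{\theta^*})=w\cdot S-V$, where $S_j=\sum_{\sigma_i=j}\psi_j(y_i)$ and $V=\sum_ia(w_{\sigma_i})$. Averages $\langle\cdot\rangle_u$ now refer to $\theta^*$. We claim that

$$
M(\theta^*)\le AB,\qquad\sum_u\log q(l_u|Y_u)\le F(\theta^*)+AB, \tag{17}
$$

$$
|\gamma_j(\theta^*)-\bar\gamma_j|\le A\sqrt{LB\bar\gamma_j},\qquad\Big\|\sum_u\langle S\rangle_u\Big\|_*^2\le AB,\qquad\sum_u\langle(w\cdot S)^2\rangle_u\le A\|w\|^2\ \text{ for all }w. \tag{18}
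$$

Under $q$, the variable $\log(q/f_{\theta^*})$ has mean in $[0,\chi^2]$. Its second moment is at most $\chi^2$, because $x\log^2x\le(x-1)^2$. The same is true for both marginals, and conditional log-ratios are differences of these. Markov's inequality gives (17).

For any function $g$, we have $|\mathbb E_qg-\mathbb E_{\theta^*}g|\le\chi(\mathbb E_{\theta^*}g^2)^{1/2}$. Under $f_{\theta^*}$, the average $\langle\cdot\rangle_u$ is a conditional expectation. Since $0\le n_j\le L$, the bias of $\gamma_j(\theta^*)$ is at most $(U\chi^2L\bar\gamma_j)^{1/2}$, and its variance is at most $2L\bar\gamma_j$. Chebyshev's inequality and $B\ge K/\delta$ give the first bound in (18) for all $j$.

Under $f_{\theta^*}$, the variable $w\cdot S$ has mean zero and variance $\|w\|^2/U$. Hence $\|\mathbb E_q\sum_u\langle S\rangle_u\|_*^2\le U\chi^2$. A quadratic polynomial $g$ in Gaussian variables satisfies $\mathbb Eg^4\le81(\mathbb Eg^2)^2$ [9]. Apply this to the coordinates of $S$, given the path. With the inequalities of Minkowski and Cauchy–Schwarz, it gives

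$$
U\,\mathbb E_q\|\langle S\rangle_u\|_*^2\le AU\big(\mathbb E_{\theta^*}\|S\|_*^4\big)^{1/2}\le AUpL/\bar\gamma=A\bar Kp.
$$

Independence and Markov's inequality give the second bound.

For the third bound, form two equiprobable copies of the whole model, with $2K$ Gaussians in all. This does not change the likelihood. Apply Theorem 1 with factor 2 at $(\theta^*,\theta^*)$, where $\tau\le ALB\le\bar\gamma$. Move the two copies by $sw$ and $-sw$, and compare the terms of order $s^2$ in (4) as $s\to0$. This gives

$$
\sum_u\langle(w\cdot S)^2\rangle_u\le2\sum_j(\gamma_j(\theta^*)+\tau)|w_j|^2\le A\|w\|^2.
$$

**Step 2: Estimates on $\mathcal B$.** On $\mathcal B$ we have $\sum_j|w_j|^2\le\epsilon'/L$. Hence $V\le1$ and $R(\theta)\le2p$. Jensen's inequality gives

$$
\xi_u(\theta)\le\xi_u(\theta^*)+\langle V-w\cdot S\rangle_u.
$$

By (17) and (18), $M(\theta)\le A(B+\rho)$. Also $L\sqrt{pU}\le\sqrt{LB\bar\gamma}$. So Theorem 1 with factor $1+\epsilon$ holds with $\tau(\theta)\le\epsilon\bar\gamma$ throughout $\mathcal B$.

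In particular, $\sum_u\mathrm{KL}(P_u^{\theta^*},P_u^\theta)\le A\rho$. Apply the inequality $\mathbb E_Pg\le\mathrm{KL}(P,P')+\log\mathbb E_{P'}e^g$ with $g=\pm\epsilon n_j/L$, and use $e^g\le1+g+g^2$. We get

$$
|\gamma_j(\theta)-\gamma_j(\theta^*)|\le\epsilon\gamma_j(\theta)+AL\rho/\epsilon.
$$

Thus the numerator and denominator occupancies both equal $(1+O(\epsilon))\bar\gamma_j$ on $\mathcal B$. Their difference is $c_j=O(\epsilon)\bar\gamma_j$.

**Step 3: The total gain.** In natural coordinates, the right side of (5) is

$$
\nabla F(w)\cdot(w'-w)-\sum_j(C_j+c_j)\,\mathrm{KL}(\theta_j,\theta_j').
$$

Use it with the constants $(1+\epsilon)\gamma_j+\epsilon\bar\gamma$. By Lemma 2(a), for $w,w'\in\mathcal B$,

$$
F_\alpha(w')\ge F_\alpha(w)+\nabla F_\alpha(w)\cdot(w'-w)-\tfrac12(1+\alpha+A\epsilon)\|w'-w\|^2. \tag{19}
$$

Take a cubic grid of mesh $(Kp)^{-1/2}$ for the norm $\|\cdot\|$. It has at most $e^{AKp\Lambda}$ points in $\mathcal B$. For each fixed $\theta$,

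$$
\mathbb E\prod_u\frac{f_\theta(l_u|Y_u)}{q(l_u|Y_u)}\le1.
$$

A union bound and (17) give $F\le F(\theta^*)+AB$ at all these grid points. Any $w$ is an average of grid points within distance 1 of it. Averaging (19) with $\alpha=0$ over these points shows that

$$
F_\alpha(w)\le F(w)\le F(\theta^*)+AB\qquad\text{for }\|w\|\le\sqrt\rho/2. \tag{20}
$$

Now apply (19) to a step of length $\sqrt B$ along the gradient, and compare with (20). This gives

$$
\|\nabla F_\alpha(w)\|_*\le A\sqrt B+\frac{F(\theta^*)-F_\alpha(w)}{\sqrt B}\qquad\text{for }\|w\|\le\sqrt\rho/4. \tag{21}
$$

In particular, $\|\nabla F(0)\|_*\le A\sqrt B$. Lemma 2(b) gives $\|w^0\|^2\le AB$. Then (19) gives $F_\alpha(w^0)=F(w^0)\ge F(\theta^*)-AB$.

**Step 4: One iteration.** Suppose that $\|w\|\le\sqrt\rho/4$ and $F_\alpha(w)\ge F_\alpha(w^0)$. By (21), $\|\nabla F_\alpha(w)\|_*\le A\sqrt B$. The transformation is the moment equation

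$$
\nabla a(\hat w_j)-\nabla a(w_j)=\frac{\nabla_jF_\alpha(w)}{E\gamma_j+c_j+\alpha\bar\gamma_j}.
$$

Its denominator is $(1+O(\epsilon))(E+\alpha)\bar\gamma_j$, so its right side has norm at most $A\sqrt{B/\bar\gamma}$. By Lemma 2(a), the map $w_j\mapsto\nabla a(w_j)-w_j$ is $O(\epsilon)$-Lipschitz for $|w_j|\le\epsilon$. The contraction principle gives a solution there, so $\hat\Sigma_j$ is positive definite.

The increment $\hat w_j-w_j$ equals $\nabla_jF_\alpha/((E+\alpha)\bar\gamma_j)$ up to a relative error $O(\epsilon)$. Thus

$$
\|\nabla F_\alpha(w)\|_*=(1+O(\epsilon))(E+\alpha)\|\hat w-w\|, \tag{22}
$$

and $\|\hat w\|\le\sqrt\rho/2$. For small $\epsilon$, (19) now yields

$$
F_\alpha(\hat w)-F_\alpha(w)\ge\tfrac12\big(E-\tfrac12\big)\|\hat w-w\|^2. \tag{23}
$$

**Step 5: Induction.** Suppose that Step 4 applies to $w^0,\dots,w^{t-1}$. By (20) and (23), the squared lengths of these steps sum to at most $A_EB$. Hence $\|w^t\|^2\le A_EtB\le\rho/16$ for $t\le t_*$, and Step 4 applies to $w^t$. This proves (a).

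In case (b), the penalty $F(w^t)-F_\alpha(w^t)$ is at most $AB$. Hence

$$
\|w^t-w^0\|^2\le AB/\alpha\le At_*B,
$$

and the induction continues for all $t$.

We finish with the Łojasiewicz argument of [1], which is local. A sequence in a compact subset of the domain of a real analytic function converges under two conditions: each gain is at least a fixed positive multiple of the gradient norm times the step length, and a zero gain implies a zero step. Both follow from (22) and (23). By (22), the limit is critical. Q.E.D.

## 6. LOWER BOUNDS FOR THE CONSTANTS

In the examples below there are two equiprobable words, each with a single path. All Gaussians of the current model $\theta=\theta^*$ are standard, so $R(\theta)=0$. Call positive constants $C_j$ *valid* if (1) is well defined at $\theta$ and does not decrease $F$, for every objective (3) that is bounded above.

**Theorem 3**

(a) *Let $K=2$ and $L=1$, with labelled data drawn from the model, and let $C_j=E\gamma_j$ with $E>0$. As $U\to\infty$, the change in the MMI objective at the first step converges in distribution to $(2E-1)/(2E^2)$ times a chi-squared variable with $p$ degrees of freedom. This limit is negative for $E<1/2$.*

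(b) *In the same setting, (4) with $C_1=C_2$ requires $C_j\ge(1-o(1))\gamma_j$ almost surely.*

(c) *Let the two words use disjoint sets of $L$ Gaussians, with data drawn from the model. For any $U$, valid constants satisfy $\max_jC_j\ge pL/10$ with probability tending to 1 as $nL\to\infty$.*

(d) *Let $K=2$, and let word $j$ use Gaussian $j$ for $L$ frames. Fix $E\ge1$, and draw the frames independently from $N(m,I)$ with $L|m|^2=4E$. Valid constants $C_j=E\gamma_j+\tau$ satisfy $\tau\ge L\,M(\theta)/(20E)$ with probability tending to 1 as $U\to\infty$.*

**Proof**

**Step 1: Proof of (a).** Code the transcripts as $l_u=\pm1$, and put $g=\frac12\sum_ul_u\psi(y_u)$. By the central limit theorem, $4|g|^2/U$ is asymptotically chi-squared with $p$ degrees of freedom. We have $\gamma_j=U/2$ and $c_j=O_P(\sqrt U)$. So both $\hat w_j$ are $O_P(U^{-1/2})$, and

$$
\hat w_1-\hat w_2=\frac{4g}{EU}+o_P(U^{-1/2}).
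$$

With $x_u=\log(\hat z_{u1}/\hat z_{u2})$, a Taylor expansion and the law of large numbers give

$$
F(\hat\theta)-F(\theta)=\sum_u\Big[\frac{l_ux_u}2-\log\cosh\frac{x_u}2\Big]=\frac{4|g|^2}{U}\Big(\frac1E-\frac1{2E^2}\Big)+o_P(1).
$$

**Step 2: Necessary conditions.** Let $H$ be the sum over $u$ of the posterior covariance matrices of $S$. Let $C$ be the block diagonal matrix with blocks $C_jI$. Expanding (4) to second order shows that (4) implies $H\preceq C$.

Validity implies $H\preceq2C$. To see this, suppose that $Hv=\lambda Cv$ with $\lambda>2$ and $v\ne0$. Take

$$
\Phi=\sum_{u,\sigma}P_u^\theta(\sigma)\big(1+\epsilon\,v\cdot(S-\langle S\rangle_u)\big)\sum_{i\in u}\log z_{i\sigma_i},
$$

with the coefficients frozen at $\theta$. For small $\epsilon$ these coefficients form a probability distribution on paths for each $u$. So the objective is of the form (3) and is bounded above.

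At $\theta$ its gradient is $\epsilon Hv$, its Hessian is $-H+o(1)$, and $c_j=o(1)$ as $\epsilon\to0$. The step is therefore $\epsilon\lambda v+o(\epsilon)$. The gain is

$$
\epsilon^2\lambda^2(1-\lambda/2)\,v\cdot Cv+o(\epsilon^2),
$$

which is negative for small $\epsilon$.

**Step 3: Proof of (b) and (d).** Let $v$ move the two means by opposite unit vectors, parallel to $m$ in case (d). Put $m=0$ in case (b). By the law of large numbers,

$$
v\cdot Hv=UL(1+L|m|^2)+o(U),\qquad\gamma_j=UL/2.
$$

The condition $H\preceq C$ gives (b). In case (d), the condition $H\preceq2C$ gives $\tau\ge UL(E/2+1/4)-o(U)$. Each $\xi_u$ is normal with mean $2E$ and variance $4E$, so $M(\theta)\le10E^2U+o(U)$. This gives (d).

**Step 4: Proof of (c).** The first utterance alone contributes to $H$ a positive semidefinite matrix of rank one and norm $\frac12\sum_{i\le L}|\psi(y_i)|^2$. We have $|\psi(y)|^2=(|y|^4+n)/2$ for full covariances, and $|\psi(y)|^2=\sum_k(y_k^4+1)/2$ for diagonal ones. By the Cauchy–Schwarz inequality and the law of large numbers, this norm is at least $(\frac14-o_P(1))pL$ in both cases. Now apply $H\preceq2C$. Q.E.D.
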